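\documentclass[11pt,leqno]{article}
\usepackage{amssymb}
\newcommand{\oR}{{\mathbb R}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newenvironment{proof}[1]{\noindent{\bf Proof of #1:} }{\hfill $\square$ \\}

\begin{document}
\begin{center}
{\Large\bf A sharp girth threshold for consistent nearest-neighbour\\
relations on graphs with Euclidean edges}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent
{\bf Abstract}\\
We consider arbitrary configuration dependent neighbourhood relations on a
network that contain some truncation of the Delaunay relation and satisfy the
Baddeley--M\o ller consistency conditions, cliques being sets of pairwise
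neighbours. The reach of a relation is the distance up to which two points are
neighbours when no others are present. If the reach exceeds one third of the
girth $g$, then every sufficiently dense configuration has neighbours at least
$g/3$ apart, three-point cliques occur, and the number of neighbours of a point
is unbounded. Up to reach $g/3$, a truncated Delaunay relation on
configurations in general position avoids all three defects. The threshold is
therefore exact on every network with a cycle. We also show that distant
neighbours are unavoidable for such relations in a convex planar window,
whatever the reach. For monotone relations that contain the whole Delaunay
relation of a network, the bound $g/3$ follows from the Hammersley--Clifford
factorisation alone.\\[0.1in]
{\em Keywords \& Phrases:} Consistency conditions; Delaunay neighbours; Girth;
Graph with Euclidean edges; Markov point process.\\[0.1in]
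{\em Mathematics Subject Classification:} 60G55, 60D05, 05C38.
}
\end{quote}

\section{Introduction}

A renewal process on the line has two attractive features. Two points with
nothing between them interact however far apart they are, and a point interacts
only with the points next to it. Baddeley and M\o ller \cite{BM} developed a
general theory of such models, in which the neighbourhood relation depends on
the configuration. When the relation satisfies two consistency conditions,
(C1) and (C2), the Markov densities are the products of interaction functions
over cliques.

Van Lieshout \cite{L} carried this theory over to the graphs with Euclidean
edges of Anderes et al.~\cite{AMR}. She proved that the Delaunay relation on a
tree is consistent for configurations in general position, and showed that it
is not consistent on a triangle. For other networks she proposed a local
relation that only joins points on equal or adjacent edges. It is consistent
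if the graph has no triangles, a restriction made in the journal version of
her paper. The local relation depends on how the network is divided into edges,
and it gives up the first feature of a renewal process. This raises the
question whether a better relation could keep both features in the presence of
cycles.

The related work known to us goes in other directions. Gibbs processes with
Delaunay interactions in Euclidean space are constructed in \cite{BBD,DDG}, and
point processes on directed networks in \cite{RC}. Cycles are known to be an
obstacle to pseudostationarity \cite{BNRM} and to the combination of isotropy
and the Markov property for Gaussian fields \cite{BSW}.

Our aim is to prove lower bounds that hold however the relation is designed.
Apart from consistency, we ask only that it contain some truncation of the
Delaunay relation. Suppose that any two points at distance less than $r$ are
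neighbours when they are alone, and let $g$ be the length of a shortest cycle.
If $r\leq g/3$, one can simultaneously have pairwise cliques, a bounded number
of neighbours, and only nearby neighbours in dense configurations. If $r>g/3$,
each of these properties is impossible by itself.

The factor one third is familiar from Vietoris--Rips complexes, where it gives
the scale at which a loop is filled \cite{AA,Virk}; see \cite{Gasp} for
\v{C}ech complexes of metric graphs. From this literature we borrow the device
of sampling a cycle and mapping it back along shortest paths. It does not apply
directly, because adding points may create and destroy neighbours. The main new
step is Lemma~\ref{L:fill}. It shows that, under (C1)--(C2), a loop that can be
filled using the relation on two-point configurations is also filled by cliques
of the whole configuration.

Section~\ref{S:prelim} fixes the notation. Section~\ref{S:main} states the
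threshold theorems and gives examples of sharpness. It continues with a second
obstruction, which also applies in Euclidean space, and with a bound that
assumes the factorisation instead of (C1)--(C2). Sections~\ref{S:lemmata} and
\ref{S:theorems} contain the proofs.

\section{Preliminaries} \label{S:prelim}

\subsection{Networks and cycles}

By a network $L$ we mean the space associated with a graph with Euclidean edges
\cite{AMR,L}. Thus, $(V,E)$ is a finite, simple, connected graph, each edge is a
segment of positive finite length, and $d$ is the weighted shortest path
metric. We write $n(\cdot)$ for cardinality. The {\em girth\/} $g$ is the
smallest total length of a cycle, with $g=\infty$ for a tree.

We shall subdivide $L$ at finitely many points and add sets of edges modulo
two. A closed walk is then identified with the set of edges it uses an odd
number of times. This set has even degree at each vertex, so it splits into
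edge-disjoint cycles. Hence:
\begin{itemize}
\item[(W)] A closed walk of length less than $t$ is a sum of cycles of length
less than $t$. In particular, it is zero if $t\leq g$.
\end{itemize}
A cycle is {\em irreducible\/} if it is not a sum of strictly shorter cycles.
Every shortest cycle is irreducible.

Some statements concern an arbitrary compact geodesic metric space $(M,d)$,
such as a network or a compact convex subset of $\oR^k$. A configuration is a
finite subset of $M$. Its {\em mesh\/} is
\[
h(\xx)=\max_{\xi\in M}\,\min_{a\in\xx} d(\xi,a), \qquad h(\emptyset)=\infty.
\]

Throughout, $\Omega$ is a hereditary class of configurations, that is, one
closed under taking subsets. On a network or in $\oR^k$, we call $\Omega$
{\em full\/} if the unit rate Poisson process on $M$ belongs to it almost
surely. In that case, almost surely, all finite subsets of a sequence of
independent uniform points belong to $\Omega$. In particular, a full class has
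members of arbitrarily small mesh.

A configuration on $L$ is in {\em general position\/} if no three of its points
are equidistant from a point $\eta\in L$. This class is full. Indeed, in edge
coordinates $d(\eta,a)$ equals $\pm t_\eta\pm t_a$ plus one of finitely many
constants. Two out of three such expressions share the sign of $t_\eta$, and
equating them confines the two points concerned to a null set.

\subsection{Consistent relations}

A {\em relation\/} on $\Omega$ assigns a reflexive, symmetric relation
$\sim_\xx$ on $\xx$ to each $\xx\in\Omega$. Put
$N(u|\xx)=\{a\in\xx: a\sim_\xx u\}$. When counting the neighbours of a point,
we omit the point itself. A set $\yy\subseteq\xx$ is an {\em $\xx$-clique\/} if
its points are pairwise neighbours in $\xx$. We write $\chi(\yy|\xx)=1$ in that
case and $\chi(\yy|\xx)=0$ otherwise.

\begin{defn}[\cite{BM,L}]
A relation is consistent if the following hold for $\yy\subseteq\zz$ and
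distinct $u,v\notin\zz$, whenever the configurations involved are in $\Omega$.
\begin{itemize}
\item[(C1)] If $\chi(\yy|\zz)\neq\chi(\yy|\zz\cup\{u\})$, then
$\yy\subseteq N(u|\zz\cup\{u\})$.
\item[(C2)] If $u\not\sim_\xx v$, where $\xx=\zz\cup\{u,v\}$, then
\[
\chi(\yy|\zz\cup\{u\})+\chi(\yy|\zz\cup\{v\})=\chi(\yy|\zz)+\chi(\yy|\xx).
\]
\end{itemize}
\end{defn}

A function $p:\Omega\to(0,\infty)$ is a {\em Markov function\/} if
$p(\xx\cup\{u\})/p(\xx)$ is determined by $u$, the set $N(u|\xx\cup\{u\})$, and
the restrictions of $\sim_\xx$ and $\sim_{\xx\cup\{u\}}$ to that set. By
\cite[Theorem~4.13]{BM}, the strictly positive Markov functions of a consistent
relation are exactly the functions
\begin{equation} \label{e:HC}
p(\xx)=\prod_{\yy\subseteq\xx:\ \chi(\yy|\xx)=1}\gamma(\yy),\qquad \gamma>0.
\end{equation}
This result motivates the conditions, but our proofs do not use it.

A relation is {\em monotone\/} if neighbours in $\xx$ are neighbours in every
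subset of $\xx$ that contains them both. Monotonicity is a hypothesis only in
Theorem~\ref{t:factor}.

\section{Nearest-neighbour relations} \label{S:main}

\subsection{The truncated Delaunay relation}

Let $C(a|\xx)=\{\eta\in M: d(\eta,a)\leq d(\eta,b)\mbox{ for all }b\in\xx\}$ be
the Voronoi cell of $a\in\xx$.

\begin{defn}
For $0<r\leq\infty$, the truncated Delaunay relation is defined by
$a\sim^r_\xx b$ if $a=b$ or some $\eta\in C(a|\xx)\cap C(b|\xx)$ satisfies
$d(\eta,a)<r/2$. A nearest-neighbour relation is any relation that contains
$\sim^\varepsilon$ for some $\varepsilon>0$.
\end{defn}

The truncation is the one used for alpha shapes \cite{EKS}, and $\sim^\infty$
is the Delaunay relation. Since cells grow when points are removed, $\sim^r$ is
monotone.

\begin{defn}
The reach of a relation is the supremum of all $r\geq 0$ such that
$a\sim_{\{a,b\}}b$ whenever $\{a,b\}\in\Omega$ and $d(a,b)<r$. The span of a
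relation on a full class is
\[
\lim_{\delta\downarrow 0}\ \sup\{d(a,b): \xx\in\Omega,\ h(\xx)\leq\delta,\
a\sim_\xx b\}.
\]
\end{defn}

The relation of consecutive points on an interval has infinite reach and span
zero. The relation $\sim^r$ has reach at least $r$, as one sees by taking for
$\eta$ a midpoint of $a$ and $b$. Its span is zero, because $a\sim^r_\xx b$
implies $d(a,b)\leq 2h(\xx)$.

\begin{res} \label{L:ball}
Let $A$ be a closed ball of radius less than $r/2$ in a compact geodesic space.
For every configuration $\xx$, the graph induced by $\sim^r_\xx$ on $\xx\cap A$
is connected or empty.
\end{res}

On a network, two points with $d(a,b)<g/2$ are joined by a unique shortest
path. Write $B(a,b)$ for the open ball of radius $d(a,b)/2$ around its
midpoint. This ball contains the interior of the path, but neither $a$ nor $b$.

\begin{res} \label{L:tripod}
On a network of girth $g$, the following hold for $0<r\leq g/3$.
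\begin{itemize}
\item[(a)] If $d(a,b)+d(b,c)+d(c,a)<g$ and $\eta$ lies on a shortest path from
$a$ to $b$, then
\[
d(c,\eta)=\max\{d(c,a)-d(a,\eta),\ d(c,b)-d(b,\eta)\}.
\]
\item[(b)] If $a$ and $b$ lie in a closed ball of radius less than $r/2$, then
$d(a,b)<r$ and $B(a,b)$ is contained in the corresponding open ball.
\item[(c)] Distinct points $a,b\in\xx$ satisfy $a\sim^r_\xx b$ if and only if
$d(a,b)<r$ and $B(a,b)\cap\xx=\emptyset$.
\end{itemize}
\end{res}

Part (c) identifies $\sim^r$ with a truncated Gabriel graph \cite{GS}. For
trees it is the midpoint criterion of \cite{L}.

\begin{thm} \label{t:upper}
Let $L$ be a network of girth $g$ and let $0<r\leq g/3$. On the configurations
in general position, $\sim^r$ is consistent, its cliques have at most two
points, and every point has at most $2n(E)+2$ neighbours.
\end{thm}

The case $r=g=\infty$ is Van Lieshout's theorem for trees. Unlike her local
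relation, $\sim^r$ allows triangles and is not affected by subdividing edges.

\subsection{Beyond one third of the girth}

Write $a\approx b$ if $a\sim_{\{a,b\}}b$. Call a pair of points of $\xx$
{\em persistent\/} if they are neighbours in every subset of $\xx$ that
contains both. We form sums modulo two of symbols $[a,b]=[b,a]$, with
$[a,a]=0$. The boundary of a triple is
$\partial\{a,b,c\}=[a,b]+[b,c]+[c,a]$.

\begin{res} \label{L:fill}
Consider a consistent relation, a configuration $\xx\in\Omega$ and a sequence
$a_0,a_1,\dots,a_m=a_0$ in $\xx$ in which consecutive points form persistent
pairs. Suppose that, for some $0\leq j\leq k\leq m$, each of the sets
\[
\{a_0,\dots,a_j\},\qquad \{a_j,\dots,a_k\},\qquad \{a_k,\dots,a_m\}
\]
consists of pairwise $\approx$-related points. Then
$Z=\sum_{i=1}^m[a_{i-1},a_i]$ is a sum of boundaries of three-point
$\xx$-cliques.
\end{res}

The lemma is purely combinatorial. It leads to our main result.

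\begin{thm} \label{t:lower}
Let $\Gamma$ be an irreducible cycle of length $\ell$ in a network $L$.
Consider a consistent nearest-neighbour relation on a full class $\Omega$ whose
reach exceeds $\ell/3$. Then, for some $\delta>0$,
\begin{itemize}
\item[(i)] every $\xx\in\Omega$ with $h(\xx)\leq\delta$ contains two neighbours
at distance at least $\ell/3$;
\item[(ii)] every $\xx\in\Omega$ with $h(\xx)\leq\delta$ has at least
$n(\xx\cap\Gamma)/3$ three-point cliques.
\end{itemize}
Moreover,
\begin{itemize}
\item[(iii)] the number of neighbours of a point is unbounded over $\Omega$.
\end{itemize}
\end{thm}

As $\Omega$ is any full class, these defects cannot be removed by discarding a
null set of configurations. Taking a shortest cycle for $\Gamma$ and using
Theorem~\ref{t:upper}, we obtain the threshold.

\begin{cor}
Let $L$ be a network of finite girth $g$, let $r>0$, and fix any one of the
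following properties: span zero; cliques of at most two points; a bounded
number of neighbours. There is a consistent nearest-neighbour relation on a
full class that has this property and reach at least $r$ if and only if
$r\leq g/3$.
\end{cor}

The nearest-neighbour hypothesis cannot simply be dropped. Cut a cycle at a
point and join consecutive points of the resulting interval. This relation is
consistent and has infinite reach and all three properties, but it ignores
close pairs that straddle the cut.

The next two examples show that the clique size in (ii) cannot be raised on any
network, and that the constant in (i) is attained on a single cycle.

\begin{ex} \rm
Fix a total order on a network $L$. In a configuration in general position, let
two points be neighbours if they are $\sim^{g/3}$-neighbours or one of them is
the highest point of the configuration. The reach is infinite, and cliques have
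at most three points by Theorem~\ref{t:upper}.

The relation is consistent. If an added point $u$ is the highest, it is a
neighbour of all points and (C1) is trivial. In the remaining case of (C1), and
always in (C2), the highest point $t$ belongs to $\zz$. In each configuration
involved, $\yy$ is then a clique precisely when $\yy\setminus\{t\}$ is a clique
for $\sim^{g/3}$. Since $t$ is a neighbour of $u$, both conditions follow from
Theorem~\ref{t:upper}.
\end{ex}

\begin{ex} \rm
Let $L$ be a single cycle of length $g$, and let $P$ consist of three equally
spaced points. Order $L$ totally so that points closer to $P$ are higher. Put
$a\sim_\xx b$ if, on one of the two open arcs between $a$ and $b$, all points
of $\xx$ are lower than both. This is the elimination graph of
\cite{RTL}. It contains the Delaunay relation, so its reach is infinite.

To verify consistency, let $\yy\subseteq\zz$ have at least two points and
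lowest point $b$. Let $U$ be the largest open arc around $b$ that contains no
higher point of $\zz$. Then $\yy$ is a $\zz$-clique precisely when its other
points are endpoints of $U$. Added points cannot turn $\yy$ into a clique, and
only those that lie in $U$ and are higher than $b$ can help to destroy it. One
such point is a neighbour of $b$ and of the endpoints of $U$, which gives (C1).
Two such points are neighbours of each other. Thus in (C2) one of $u,v$ has no
effect on $\chi(\yy|\cdot)$, and the identity holds.

Suppose that $h(\xx)\leq\delta$, $a\sim_\xx b$ and $d(a,b)>g/3+2\delta$. Each
open arc between $a$ and $b$ then contains a point of $\xx$ within $\delta$ of
$P$. As $a$ and $b$ are higher than one of these points, both lie within
$\delta$ of $P$. Hence $d(a,b)\leq g/3+2\delta$, a contradiction. By
Theorem~\ref{t:lower}, the span is exactly $g/3$.
\end{ex}

\subsection{Three balls}

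Lemma~\ref{L:fill} can also be applied while part of the configuration is held
fixed. This yields an obstruction that does not need long irreducible cycles.

\begin{thm} \label{t:balls}
On a compact geodesic space, consider a consistent relation that contains
$\sim^r$, where $0<r\leq\infty$. Let $A_1,A_2,A_3$ be closed balls of radii
less than $r/2$ that have no common point even after their radii are increased
by $s>0$. If $\xx\in\Omega$ has a point in each of $A_1\cap A_2$, $A_2\cap A_3$
and $A_3\cap A_1$, then $\xx$ contains two neighbours at distance greater
than $s$.
\end{thm}

\begin{ex} \rm
Let $L$ be the network obtained by dividing an equilateral triangle of side $m$
into unit triangles. Its irreducible cycles have length three, so
Theorem~\ref{t:lower} bounds the span below only by one. Yet every consistent
relation on a full class that contains the Delaunay relation has span at least
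$m/6$.

Indeed, use barycentric coordinates with $t_1+t_2+t_3=m$. Each $t_i$ changes at
rate at most one along edges, so the distance to the $i$th corner is at least
$m-t_i$. Hence the three balls of radius $\rho<2m/3$ around the corners have no
common point. If $\rho>m/2$, every configuration of mesh at most $\rho-m/2$
meets their pairwise intersections. Apply Theorem~\ref{t:balls} with
$s<2m/3-\rho$ and let $\rho\downarrow m/2$.
\end{ex}

\begin{cor} \label{c:plane}
On a compact convex subset of $\oR^k$, $k\geq2$, with non-empty interior, every
consistent nearest-neighbour relation on a full class has strictly positive
span.
\end{cor}

To see this, let the relation contain $\sim^\varepsilon$ and choose an
equilateral triangle of side $t<\varepsilon/2$ in the set. Apply
Theorem~\ref{t:balls} to the balls of radius $\rho\in(t/2,t/\sqrt3)$ around its
vertices, with $0<s<t/\sqrt3-\rho$ and any configuration of mesh at most
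$\rho-t/2$.

So the planar Delaunay relation is not consistent in the present sense, and
neither truncating it nor enlarging it with span zero makes it so. It matters
here that all sets of pairwise neighbours count as cliques, including triangles
with other points inside. The corollary does not affect models whose
interactions are attached to Delaunay edges or faces, as in \cite{BBD,DDG}.

\subsection{Markov functions}

Since (C1)--(C2) are sufficient conditions, one might hope to obtain the
factorisation (\ref{e:HC}) without them. For monotone enlargements of the
Delaunay relation, this leads to the same lower bound.

\begin{thm} \label{t:factor}
On a network of finite girth $g$, consider a monotone relation, not necessarily
consistent, that contains the Delaunay relation. For every closed ball $A$,
\[
p_A(\xx)=\exp\left(1\{\xx\cap A\neq\emptyset\}\right)
\]
is a Markov function. If each $p_A$ is of the form (\ref{e:HC}), then every
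$\xx\in\Omega$ with $h(\xx)<g/6$ contains two neighbours at distance at least
$g/3$.
\end{thm}

The functions $p_A$ are bounded, so they can be normalised to probability
densities. Hence every such relation on a full class with span less than $g/3$
admits a Markov density that does not factorise over its cliques. We make no
such claim for relations that contain only a truncation of the Delaunay
relation.

\section{Proofs of Lemmata} \label{S:lemmata}

\begin{proof}{Lemma~\ref{L:ball}}
Let $A$ have centre $\xi$ and radius $\rho$. Choose a shortest path from $\xi$
to each $a\in\xx\cap A$, and let $S$ be the union of these paths. If $\eta$
lies on the path to $a$ and $\eta\in C(b|\xx)$, then
\[
d(\eta,b)\leq d(\eta,a)\leq\rho,\qquad
d(\xi,b)\leq d(\xi,\eta)+d(\eta,a)\leq\rho.
\]
So the connected set $S$ is covered by the non-empty closed sets
$S\cap C(b|\xx)$, $b\in\xx\cap A$, and their intersection graph is connected.
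By the first inequality, two of these sets can meet only if the corresponding
points are $\sim^r_\xx$-neighbours.
\end{proof}

\begin{proof}{Lemma~\ref{L:tripod}}
(a) Join $c$ to $a$ and to $b$ by shortest paths. The union of the three paths
has length less than $g$, so it is a tree. Thus $\eta$ lies on the path from
$c$ to $a$ or on that from $c$ to $b$, and $d(c,\eta)$ equals one of the two
terms. By the triangle inequality it is at least as large as both.

(b) Let the ball have centre $c$ and radius $\rho$. Then
$d(a,b)\leq2\rho<r$, and the three distances between $a,b,c$ sum to at most
$4\rho<g$. By (a), the midpoint $\eta$ of $a$ and $b$ satisfies
$d(c,\eta)+d(a,b)/2\leq\rho$, which gives the inclusion.

(c) If $\eta\in C(a|\xx)\cap C(b|\xx)$ and $d(\eta,a)<r/2$, the open ball of
radius $d(\eta,a)=d(\eta,b)$ around $\eta$ misses $\xx$, and (b) applies. For
the converse, take for $\eta$ the midpoint of $a$ and $b$.
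\end{proof}

\begin{proof}{Lemma~\ref{L:fill}}
A {\em cocycle\/} on a configuration $\ww\subseteq\xx$ is a function $\omega$
from its pairs of neighbours to the integers modulo two, with $\omega[a,a]=0$,
whose linear extension vanishes on the boundary of each three-point
$\ww$-clique. By linear duality it suffices to prove that $\omega(Z)=0$ for
every cocycle $\omega$ on $\xx$. We shall transport $\omega$ to the subsets of
$\xx$.

\paragraph{Deleting one point}
Let $\omega$ be a cocycle on $\zz\cup\{u\}$, $u\notin\zz$. For $a\sim_\zz b$,
put
\[
(R_u\omega)[a,b]=\left\{\begin{array}{ll}
\omega[a,b] & \mbox{if } a\sim_{\zz\cup\{u\}}b,\\
\omega[a,u]+\omega[u,b] & \mbox{if } a,b\in N(u|\zz\cup\{u\}).
\end{array}\right.
\]
By (C1), at least one case applies. If both do, $\{a,b,u\}$ is a clique and the
values agree. Again by (C1), a three-point $\zz$-clique either remains a clique
when $u$ is added or lies in $N(u|\zz\cup\{u\})$. In the first event we use the
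first formula on all three pairs, and in the second event the second formula.
The sum is zero either way, so $R_u\omega$ is a cocycle on $\zz$.

\paragraph{Deleting two points}
Let $\omega$ be a cocycle on $\ww=\zz\cup\{u,v\}$, with distinct
$u,v\notin\zz$. We claim that $R_uR_v\omega=R_vR_u\omega$. Fix distinct points
$a\sim_\zz b$, and let $H$ be the graph induced by $\sim_\ww$ on $\{a,b,u,v\}$.
Each side, evaluated at $[a,b]$, is the sum of $\omega$ along a walk from $a$
to $b$ in $H$. Unless $H$ is a chordless four-cycle, every cycle of $H$ is a
sum of triangles of $H$, and the two values agree. So assume that $H$ is a
chordless four-cycle.

Suppose that $a\sim_\ww b$. Then neither $u$ nor $v$ is a $\ww$-neighbour of
both $a$ and $b$. By (C1), $a$ and $b$ are neighbours in $\zz\cup\{u\}$ and in
$\zz\cup\{v\}$. Hence both values equal $\omega[a,b]$.

Otherwise $a\not\sim_\ww b$ and $u\not\sim_\ww v$, while $u$ and $v$ are
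$\ww$-neighbours of both $a$ and $b$. Since $u\notin N(v|\ww)$, (C1) shows that
a subset of $\zz\cup\{u\}$ containing $u$ is a clique in $\zz\cup\{u\}$ if and
only if it is one in $\ww$. Thus $\{a,u\}$ and $\{b,u\}$ are cliques in
$\zz\cup\{u\}$ but $\{a,b,u\}$ is not. It follows that
$\chi(\{a,b\}|\zz\cup\{u\})=0$, and by symmetry
$\chi(\{a,b\}|\zz\cup\{v\})=0$. Now (C2) for $\yy=\{a,b\}$ reads $0+0=1+0$. So
this case does not occur, and the claim is proved.

\paragraph{Conclusion}
Let $\omega$ be a cocycle on $\xx$. For $\yy\subseteq\xx$, deleting the points
of $\xx\setminus\yy$ one at a time yields a cocycle $\omega_\yy$ on $\yy$. By
the claim it does not depend on the order of deletion. For $a\approx b$, put
$W[a,b]=\omega_{\{a,b\}}[a,b]$. On a persistent pair every deletion uses the
first formula, so $W(Z)=\omega(Z)$.

Let $\yy=\{a,b,c\}$ consist of three pairwise $\approx$-related points. The
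only possible cycle of $\sim_\yy$ is a triangle, on which $\omega_\yy$ sums to
zero. Hence there is a function $f$ on $\yy$ such that
$\omega_\yy[y,y']=f(y)+f(y')$ whenever $y\sim_\yy y'$. Both formulae for $R_c$
give $W[a,b]=f(a)+f(b)$, and likewise for the other two pairs. Therefore
\[
W[a,b]+W[b,c]=W[a,c],
\]
and this is trivially true when two of the points coincide. Applying the
identity along each of the three stretches, we get
\[
W(Z)=W[a_0,a_j]+W[a_j,a_k]+W[a_k,a_0].
\]
The points $a_0,a_j,a_k$ are pairwise $\approx$-related, so the right hand side
is zero.
\end{proof}

\section{Proof of main theorems} \label{S:theorems}

\begin{proof}{Theorem~\ref{t:upper}}
Suppose that $\{a,b,c\}$ is a three-point clique, with $d(a,b)$ the largest of
its distances. The three distances sum to less than $3r\leq g$. By
Lemma~\ref{L:tripod}(a), the midpoint $\eta$ of $a$ and $b$ satisfies
$d(c,\eta)\leq d(a,b)/2$. General position excludes equality, so
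$c\in B(a,b)$, contrary to Lemma~\ref{L:tripod}(c). Hence cliques have at most
two points.

Since $\sim^r$ is monotone, it remains to check (C1)--(C2) when $\yy=\{a,b\}$
is a $\zz$-clique. Then $B(a,b)$ misses $\zz$, and added points destroy the
clique precisely when one of them lies in $B(a,b)$. If $u\in B(a,b)$,
Lemma~\ref{L:tripod}(b) shows that $u$ is at distance less than $r$ from $a$
and $b$, and that $B(u,a)$ and $B(u,b)$ lie in $B(a,b)$. These two balls miss
$\zz\cup\{u\}$, so (C1) holds. In the same way, if $u,v\in B(a,b)$, then $u$
and $v$ are neighbours in $\zz\cup\{u,v\}$. Under the hypothesis of (C2), one
of them therefore lies outside $B(a,b)$. It has no effect on
$\chi(\yy|\cdot)$, and (C2) follows.

Finally, the shortest path from $a$ to a neighbour $b$ has no point of the
configuration in its interior. Its last segment runs along one edge, from an
endpoint of that edge or from $a$, and $b$ is the first point met after its
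start. There are at most $2n(E)+2$ choices of start and direction.
\end{proof}

\begin{proof}{Theorem~\ref{t:lower}}
Choose $\varepsilon\leq g/3$ such that the relation contains
$\sim^\varepsilon$. Choose $\delta>0$ such that $2\delta<\varepsilon$ and
$\ell/3+2\delta$ is less than the reach. Let $\xx\in\Omega$ have mesh at most
$\delta$.

Voronoi cells are finite unions of closed segments. We can therefore divide
$\Gamma$ by consecutive points $\xi_0,\dots,\xi_m=\xi_0$ into arcs of length at
most $\delta$, such that the arc from $\xi_i$ to $\xi_{i+1}$ lies in a single
cell $C(a_i|\xx)$ and some triple $\xi_0,\xi_j,\xi_k$ trisects $\Gamma$. Put
$a_m=a_0$ and $Z=\sum_{i=1}^m[a_{i-1},a_i]$.

The point $\xi_i$ lies in the cells of $a_{i-1}$ and $a_i$, within distance
$\delta$ of both. So $a_{i-1}\sim^\varepsilon_\xx a_i$, and this pair is
persistent because $\sim^\varepsilon$ is monotone. If $\xi_i$ and $\xi_{i'}$
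lie in the same closed third of $\Gamma$, then
$d(a_i,a_{i'})\leq\ell/3+2\delta$, so $a_i\approx a_{i'}$. By
Lemma~\ref{L:fill}, there is a set $\cal T$ of three-point $\xx$-cliques with
\begin{equation} \label{e:fill}
Z=\sum_{\yy\in{\cal T}}\partial\yy.
\end{equation}

Subdivide $L$ at the points of $\xx$ and the $\xi_i$. Let $\pi[a,b]$ be the
edge set of a fixed shortest path between $a$ and $b$, and extend $\pi$
linearly. The closed walk from $\xi_{i-1}$ via $a_{i-1}$ and $a_i$ to $\xi_i$
along these paths, and back along the arc of $\Gamma$, has length at most
$5\delta<g$. It is zero by (W). On summing over $i$, the paths between $\xi_i$
and $a_i$ cancel, and
\begin{equation} \label{e:image}
\pi(Z)=\Gamma.
\end{equation}

\paragraph{Part (i)}
By (\ref{e:fill}) and (\ref{e:image}),
$\Gamma=\sum_{\yy\in{\cal T}}\pi(\partial\yy)$. If all neighbours were closer
than $\ell/3$, each term would be a closed walk of length less than $\ell$. By
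(W), $\Gamma$ would not be irreducible.

\paragraph{Part (ii)}
Regard $Z$ as the set of pairs left after cancellation. By
Lemma~\ref{L:tripod}(c), the shortest path of such a pair has no point of $\xx$
in its interior. By (\ref{e:image}) these paths cover $\Gamma$, so each point
of $\xx\cap\Gamma$ belongs to a pair in $Z$. As $Z$ comes from a closed
sequence, each point belongs to an even number of its pairs. Hence
\begin{equation} \label{e:two}
\mbox{each point of $\xx\cap\Gamma$ belongs to at least two pairs in $Z$.}
\end{equation}
So $Z$ has at least $n(\xx\cap\Gamma)$ pairs, and (\ref{e:fill}) gives
$3n({\cal T})\geq n(\xx\cap\Gamma)$.

\paragraph{Part (iii)}
Suppose that no point ever has more than $D\geq1$ neighbours. Since $\Omega$ is
full, there is a countable dense set $X\subseteq L$ all of whose finite subsets
are in $\Omega$. Choose $\xx_0\subseteq X$ of mesh at most $\delta$, and an open
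segment $I$ inside an edge of $\Gamma$ that misses $\xx_0$.

For a $q$-point subset $\ww$ of $X\cap I$, label its points $1,\dots,q$ in order
along $I$. The relation on $\xx_0\cup\ww$ then becomes one of finitely many
graphs on $\xx_0\cup\{1,\dots,q\}$. Ramsey's theorem \cite{Ramsey} states that
if the $q$-point subsets of an infinite set are finitely coloured, some
infinite subset has all its $q$-point subsets of one colour. Applying it twice,
we find an infinite $Y\subseteq X\cap I$ such that, for $q=7D$ and for $q=8D$,
all $q$-point subsets of $Y$ give the same graph $G_q$. Let $\xx$ consist of
$\xx_0$ and $8D$ points of $Y$. Call a label $j$ {\em central\/} if
$2D<j\leq6D$.

We claim that every neighbour $a$ of a central label $j$ is a label with
$|a-j|\leq2D$. If not, $a$ belongs to neither of the sets
$\{j-2D,\dots,j-1\}$ and $\{j+1,\dots,j+2D\}$. Each of them contains at least
$D$ non-neighbours of $a$. By (C1), deleting a non-neighbour of $a$ leaves the
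neighbours of $a$ unchanged. For $t\in\{0,\dots,D\}$, delete $t$ non-neighbours
of $a$ from the first set and $D-t$ from the second, and relabel. The graph
obtained is $G_{7D}$. In it $j$ has become $j-t$, whereas the vertex
representing $a$ does not depend on $t$. That vertex therefore has the $D+1$
neighbours $j-D,\dots,j$, which is impossible. This proves the claim.

Put $\omega[i,j]=1$ for labels with $i\leq4D<j\leq i+2D$, and $\omega=0$ on all
other pairs. If $\omega[i,j]=1$, both $i$ and $j$ are central. By the claim,
the third point of any clique containing them is a label within $2D$ of both.
Exactly two pairs of that clique thus have $\omega=1$. So $\omega$ vanishes on
the boundary of every three-point clique, and $\omega(Z)=0$ by (\ref{e:fill}).

On the other hand, the paths of the pairs in $Z$ have no point of $\xx$ in
their interiors, so a central label $j$ can be paired in $Z$ only with $j-1$
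and $j+1$. By (\ref{e:two}) both pairs occur. Hence $[4D,4D+1]$ belongs to $Z$
and is its only pair with $\omega=1$. We get $\omega(Z)=1$, a contradiction.
\end{proof}

\begin{proof}{Theorem~\ref{t:balls}}
Put $\yy=\xx\cap(A_1\cup A_2\cup A_3)$ and $\zz=\xx\setminus\yy$. Define an
auxiliary relation on the subsets $\ww$ of $\yy$ by restricting
$\sim_{\zz\cup\ww}$ to $\ww$. It inherits (C1) and (C2). If
$a,b\in\xx\cap A_i$, they are the only points of $\zz\cup\{a,b\}$ in $A_i$. By
Lemma~\ref{L:ball} they are neighbours in that configuration, so $a\approx b$
for the auxiliary relation.

Choose points $a_{ij}\in\xx\cap A_i\cap A_j$. Lemma~\ref{L:ball} provides
$\sim^r_\xx$-paths from $a_{31}$ to $a_{12}$ in $A_1$, from $a_{12}$ to $a_{23}$
in $A_2$, and from $a_{23}$ to $a_{31}$ in $A_3$. Since $\sim^r$ is monotone,
their steps are persistent in $\yy$ for the auxiliary relation. By
Lemma~\ref{L:fill}, the sum $Z$ of these steps is a sum of boundaries of
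three-point $\xx$-cliques contained in $\yy$.

Let $A_i'$ be the ball $A_i$ with its radius increased by $s$. If all
neighbours in $\xx$ were within distance $s$, each of these cliques would lie
in one of the $A_i'$. Put $\omega[a,b]=1$ if both $a$ and $b$ lie in $A_1'$ and
exactly one of them lies in $A_2'$, and $\omega[a,b]=0$ otherwise. For pairs in
$A_1'$,
\[
\omega[a,b]=1\{a\in A_2'\}+1\{b\in A_2'\} \quad\mbox{modulo two.}
\]
For pairs in $A_2'$ the value is zero. It is also zero for pairs in $A_3'$,
because $A_1'\cap A_2'\cap A_3'=\emptyset$. Hence $\omega$ vanishes on the
boundary of each of our cliques, and $\omega(Z)=0$. But summing along the three
paths gives
\[
\omega(Z)=1\{a_{31}\in A_2'\}+1\{a_{12}\in A_2'\}=1,
\]
a contradiction.
\end{proof}

\begin{proof}{Theorem~\ref{t:factor}}
The logarithm of $p_A(\xx\cup\{u\})/p_A(\xx)$ is the indicator of the event
that $u\in A$ and $\xx\cap A=\emptyset$. By Lemma~\ref{L:ball}, this event
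occurs precisely when $N(u|\xx\cup\{u\})\cap A=\{u\}$. So $p_A$ is a Markov
function.

Suppose that $p_A$ has the form (\ref{e:HC}), and let $\yy$ be an $\xx$-clique.
By monotonicity, for each $\ww\subseteq\yy$ all subsets of $\ww$ are
$\ww$-cliques. Thus
$1\{\ww\cap A\neq\emptyset\}=\sum_{\zz\subseteq\ww}\log\gamma(\zz)$, and
M\"obius inversion gives
\[
\log\gamma(\yy)=(-1)^{n(\yy)-1}\,1\{\emptyset\neq\yy\subseteq A\}.
\]
Let $\cal K$ be the set of non-empty $\xx$-cliques. Substitution in
(\ref{e:HC}) shows that, for every closed ball $A$,
\begin{equation} \label{e:euler}
\sum_{\yy\in{\cal K}}(-1)^{n(\yy)-1}\,1\{\yy\subseteq A\}
=1\{\xx\cap A\neq\emptyset\}.
\end{equation}

Assume that $h(\xx)<g/6$ and that all neighbours in $\xx$ are closer than
$g/3$. Choose $\rho<g/6$ such that $h(\xx)\leq\rho$ and all cliques have
diameter at most $2\rho$. For $\yy\in{\cal K}$, put
\[
T_\yy=\{\xi\in L: d(\xi,a)\leq\rho\mbox{ for all }a\in\yy\}.
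\]
Subdivide $L$ so that each $T_\yy$ is a subgraph, each point of $\xx$ is a
vertex, and all edges are shorter than $g-2\rho$.

We claim that $T_\yy$ is a non-empty tree. By Lemma~\ref{L:tripod}(a) and
$6\rho<g$, it contains the midpoint of a farthest pair of points of $\yy$. By
the same lemma and $4\rho<g$, it contains the shortest path between any two of
its points, so it is connected. If it contained a cycle, join the vertices of
that cycle to a fixed $a\in\yy$ by shortest paths. The cycle would then be a
sum of closed walks shorter than $g$, one for each of its edges, contrary to
(W). This proves the claim.

For the ball of radius $\rho$ around $\xi$, equation (\ref{e:euler}) becomes
\[
\sum_{\yy\in{\cal K}}(-1)^{n(\yy)-1}\,1\{\xi\in T_\yy\}=1.
\]
Sum this identity over the vertices of the subdivision and subtract its sum
over the midpoints of the edges. A tree has one more vertex than it has edges,
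and subdivision preserves $n(V)-n(E)$. Hence
\[
\sum_{\yy\in{\cal K}}(-1)^{n(\yy)-1}=n(V)-n(E)\leq0,
\]
where the inequality holds because $L$ has a cycle. However, $L$ is itself a
closed ball, and (\ref{e:euler}) with $A=L$ says that the same sum equals one.
This contradiction completes the proof.
\end{proof}

\end{document}
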